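# Derivative-Free Inference Without Optimization: Exact Asymptotic Minimax Risk for Strongly Convex Analytic Programs with Linear Equality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately one coordinate of the solution, one Lagrange multiplier, or the optimal value of a stochastic program can be estimated from function values when the budget is too small to approximate the solution itself. We determine the limiting minimax risk as the number $p$ of degrees of freedom grows. The setting is that of linear equality constraints, strongly convex analytic objectives with dimension-free bounds, and gradient noise with bounded covariance.

Suppose there are $p^\alpha$ samples and $p^\gamma$ evaluations, with $\alpha>0$, $\gamma<2$, and between $2$ and $p+1$ evaluations per sample on average. If $\nu=\min\{\alpha,1\}/(2-\gamma)$ is not an integer, the limiting risk is half the largest difference in the target between two problems whose derivatives have the same contractions along all trees with at most $\lceil\nu\rceil$ vertices. For quadratic programs we compute this limit in closed form. With two evaluations per sample, the risk for a coordinate or a multiplier drops by the Chebyshev factor at each of $\gamma=1,\frac32,\frac53,\frac74,\ldots$ and is constant in between. Throughout this range, no method estimates the whole solution asymptotically better, in the worst case, than the starting point does.

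The lower bound covers all adaptive methods, including those that reuse samples. For nonlinear analytic constraints and a start near a nondegenerate KKT point, we show that a small fixed accuracy $\varepsilon$ for one primal–dual coordinate costs $d^{\,2-\Theta(1/\log(1/\varepsilon))}$ evaluations as the dimension $d$ grows.

## 1 Introduction

This paper concerns statistical inference for the stochastic program

$$
\min_{x\in\mathbb R^d}\ f(x)=\mathbb E[F(x;\xi)]\qquad\text{s.t.}\qquad c(x)=0, \tag{1}
$$

where only values of the realizations $F(\cdot\,;\xi)$ and of the deterministic constraints $c:\mathbb R^d\to\mathbb R^m$ can be observed. We write $(x^\star,\lambda^\star)$ for the primal–dual solution and $p=d-m$ for the number of degrees of freedom. Often a single number attached to (1) is of interest. Examples are one coefficient of a constrained regression, the shadow price of one resource, and the gain that optimizing a simulator would bring.

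In fixed dimension, inference for (1) is well developed. Duchi and Ruan (2021) identified the optimal covariance for derivative-based methods. Na and Mahoney (2025) proved asymptotic normality for stochastic sequential quadratic programming, a family of methods introduced by Berahas et al. (2021). Without derivatives, Chen et al. (2024) treated unconstrained Kiefer–Wolfowitz methods. Na (2025) treated (1) using the simultaneous perturbations of Spall (1992), and showed that the limiting covariance exceeds the derivative-based optimum by an amount of order $d$. Ye and Na (2026) extended that method to averaged iterates and inexact subproblem solves.

These procedures all derive a confidence interval from an accurate approximation of $x^\star$. High-dimensional bias corrections likewise expand around a consistent estimator of the whole parameter (Koltchinskii and Li, 2023; Lin et al., 2024; Chang and Kuchibhotla, 2026). Without derivatives, such an estimator is expensive. When the gradient noise has unit size in each direction, it needs order $p^2$ evaluations. We record this in Proposition 3.10; the dependence is familiar from related noise models (Shamir, 2013; Duchi et al., 2015; Zhang et al., 2026). This leaves a basic question: *what can be learned about the solution with fewer evaluations than it takes to find it?*

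We answer this question exactly, as $p\to\infty$, for linear constraints and strongly convex analytic objectives with dimension-free bounds on the derivatives and on the noise covariance. Let the budget be $n=p^{\alpha+o(1)}$ samples and $T=nq=p^{\gamma+o(1)}$ evaluations, where $\alpha>0$, $\gamma<2$ and $2\le q\le p+1$. Put

$$
\nu=\frac{\min\{\alpha,1\}}{2-\gamma}. \tag{2}
$$

A *tree moment* of order $k$ is a contraction of $k$ derivative tensors of $f$ at the starting point along a tree. Let $\theta(f)$ be a coordinate, a multiplier, or the optimal value. If $\nu$ is not an integer, the minimax absolute error for $\theta$ converges to

$$
\tfrac12\sup\big\{|\theta(f)-\theta(f')|:\ f,f'\text{ have the same tree moments of order at most }\lceil\nu\rceil\big\}. \tag{3}
$$

This is Theorem 3.9. Thus the low-order tree moments are all that a derivative-free method can use in the worst case, however it adapts its queries.

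For quadratic objectives with $\mu I\preceq\nabla^2f\preceq LI$ and $\|\nabla f(0)\|\le B$, the limit for one coordinate equals

$$
\frac{B(L-\mu)}{2L\mu}\left(\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\right)^{\lfloor\nu\rfloor}. \tag{4}
$$

Theorem 4.1 proves this and gives similar formulas for multipliers and optimal values. With $L=4\mu$ and two evaluations per sample, the limiting risks in units of $B/\mu$ are as follows.

| Budget exponent $\gamma$ | $(0,1)$ | $(1,\frac32)$ | $(\frac32,\frac53)$ | $(\frac53,\frac74)$ | $\cdots$ |
|---|---|---|---|---|---|
| One coordinate | $3/8$ | $1/8$ | $1/24$ | $1/72$ | $\to0$ |
| Whole solution | $1$ | $1$ | $1$ | $1$ | $1$ |

At every fixed accuracy, inference is therefore cheaper than optimization by a power of the dimension. The saving persists for our nonquadratic classes (Theorem 4.2). It also persists for nonlinear analytic constraints, given a start near a nondegenerate KKT point (Theorem 4.3).

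The closest earlier work that we know is by Kong and Valiant (2018). They estimate the explained variance of a well-conditioned linear regression from $d^{1-\Theta(1/\log(1/\varepsilon))}$ observations, by approximating $1/t$ with a polynomial. That idea underlies our upper bound for quadratics. Their data are independent and passively collected. We treat adaptive queries and nonlinear objectives, and we obtain both the location and the height of every step.

Several other ideas have precedents:

- The duality between polynomial approximation and moment matching is used by Lepski et al. (1999) and Cai and Low (2011). Expression (3) is a modulus in the spirit of Donoho and Liu (1991).
- Chebyshev lower bounds for exact matrix–vector oracles are classical (Nemirovsky, 1992).
- Our trees are the elementary differentials of Butcher (1963), with marked leaves. Trees also govern low-degree estimation in Montanari and Wein (2022).
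- Exponents of the form $1-1/k$ occur in the Boolean query complexity of Forrelation (Aaronson and Ambainis, 2018; Bansal and Sinha, 2021; Sherstov et al., 2021). Montanaro and Shao (2024) connect that problem to matrix functions.

From Bansal and Sinha we borrow the plan of interpolating between two distributions, integrating by parts, and bounding derivatives of the acceptance probability. Two further ingredients are needed here. One is a derivative bound for adaptive real-valued measurements (Lemma 3.6). The other is a normal form for nonlinear problems with matching tree moments (Lemma 3.7).

### 1.1 Notation

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the operator norm of a matrix or multilinear form. We write $\nabla^jf(x)[v_1,\ldots,v_j]$ for the $j$-th derivative. Leaving one slot empty gives a vector. For a random vector $Y$, put

$$
\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2},\qquad [Y]=\sup_{\|a\|=1}\big(\mathbb E(a^TY)^2\big)^{1/2}.
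$$

Constants $C$ may change from line to line and never depend on $p$, $n$ or $q$.

### 1.2 Structure of the paper

Section 2 defines tree moments and the estimator. Section 3 establishes the limit (3). Section 4 evaluates it and treats nonlinear constraints, and Section 5 concludes. The proofs are in the appendices.

## 2 Derivative-Free Inference via Tree Moments

Except in Theorem 4.3, we take $c(x)=Gx$, where $G$ has $m\ge1$ orthonormal rows. Since $d$ evaluations of $c$ reveal $G$, we regard it as known and count only evaluations of the objective.

Let $e_1,\ldots,e_p$ be an orthonormal basis of $\ker G$, with $e_1$ the direction of interest. Let $e_0$ be the row of $G$ whose multiplier is of interest. The target $\theta$ is any one of

$$
\theta_x=e_1^Tx^\star,\qquad \theta_\lambda=-e_0^T\nabla f(x^\star),\qquad \theta_f=f(x^\star)-f(0). \tag{5}
$$

These depend only on the restriction of $f$ to $\operatorname{span}(e_0,\ldots,e_p)$. We therefore work on $\mathbb R^{p+1}$ with the single constraint $e_0^Tx=0$. Nothing is lost: our estimator queries only this subspace, and our hard instances extend to $\mathbb R^d$ by adding a known quadratic in the other coordinates.

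A *method* is a randomized procedure with oracle access to $n$ independent samples $\xi_1,\ldots,\xi_n$, which it does not see. It adaptively chooses at most $T=nq$ pairs $(x,i)$ with $\|x\|\le1$ and receives $F(x;\xi_i)$. Here $q$ is an integer with $2\le q\le p+1$. The evaluations may be distributed among the samples in any way and in any order.

### 2.1 Tree moments and their estimates

**Definition 2.1.** The vectors $e_0$ and $e_1$ are *tree vectors* of order $0$. Let $v_1,\ldots,v_j$ be tree vectors whose orders sum to $k-1$. For $j\ge0$, the vector

$$
\nabla^{j+1}f(0)[\,\cdot\,,v_1,\ldots,v_j]
$$

is a tree vector of order $k$. For $j\ge1$, the number $\nabla^jf(0)[v_1,\ldots,v_j]$ is a *tree moment* of order $k$.

Each occurrence of a derivative is a vertex of the tree. We regard tree vectors and moments as formal expressions that can be evaluated on functions in any dimension. The inner product of two tree vectors, not both of order zero, is a tree moment whose order is the sum of their orders.

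For $f(x)=\frac12x^THx-g^Tx$, the nontrivial tree moments are, up to sign,

$$
e_i^TH^je_{i'}\ \ (\text{order }j),\qquad e_i^TH^jg\ \ (\text{order }j+1),\qquad g^TH^jg\ \ (\text{order }j+2), \tag{6}
$$

where $i,i'\in\{0,1\}$.

**Gradient estimate.** Put $b=1/p$. Take a fresh block of $n'$ samples and independent uniform unit vectors $\Delta_{il}\in\mathbb R^{p+1}$. Following Flaxman et al. (2005), set

$$
\widehat\nabla f(x)=\frac{p+1}{n'(q-1)}\sum_{i=1}^{n'}\sum_{l=1}^{q-1}\frac{F(x+b\Delta_{il};\xi_i)-F(x;\xi_i)}{b}\,\Delta_{il}.
$$

For a single unit direction $u$, let $\widehat\partial_uf(x)$ be the average of $\{F(x+bu;\xi_i)-F(x;\xi_i)\}/b$ over a fresh block.

**Vertex estimate.** Fix a small $\iota>0$ and put $h=p^{-\iota}$. For each $j$, fix finitely many weights $a_l$ and nodes $y_l\in\mathbb R^j$ such that

$$
\sum_la_l\psi(y_l)=\partial_1\cdots\partial_j\psi(0)
$$

for all polynomials $\psi$ of degree less than $j+\lceil1/\iota\rceil$. Polynomial interpolation on a grid provides such a stencil. For unit vectors $u_0,\ldots,u_j$, put $x_l=h\sum_{i=1}^jy_l^iu_i$. We use

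$$
h^{-j}\sum_la_l\,\widehat\nabla f(x_l)\quad\text{to estimate}\quad\nabla^{j+1}f(0)[\,\cdot\,,u_1,\ldots,u_j], \tag{7}
$$

$$
h^{-j}\sum_la_l\,\widehat\partial_{u_0}f(x_l)\quad\text{to estimate}\quad\nabla^{j+1}f(0)[u_0,u_1,\ldots,u_j]. \tag{8}
$$

General arguments are normalized first, and the result is multiplied by the product of their norms. For large $p$, all query points lie in the unit ball.

### 2.2 Algorithm design

The algorithm refers to the class $\mathcal F$ of admissible objectives, specified in Section 3.

> **Algorithm 1** (Tree-moment inference).
>
> **Input:** a finite list $\mathcal T$ of tree moments, and parameters $\eta,\iota>0$.
>
> 1. Split the samples into equal blocks, one for each stencil point of each vertex of each tree in $\mathcal T$.
> 2. Evaluate each tree from the leaves to the root. Use (7) at non-root vertices and (8) at the root, with the estimates already computed as arguments.
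> 3. Let $\mathcal S$ be the set of $f'\in\mathcal F$ whose moments in $\mathcal T$ differ from the estimates by less than $\eta$.
> 4. Return the smallest closed interval containing $\{\theta(f'):f'\in\mathcal S\}$, and its midpoint. If $\mathcal S$ is empty, return $\{0\}$.

**Remark 2.2.** The intermediate vectors in Step 2 are poor estimates in norm, since their errors typically diverge. Their errors in any fixed direction vanish, and a multilinear form with independent arguments needs no more than this. Koltchinskii and Li (2023) exploit the same distinction when the errors are small in norm.

Steps 3 and 4 apply a fixed map that does not depend on $p$. We make no claim about the cost of computing it in general. For quadratic programs, Appendix C.1 replaces it by an explicit polynomial.

## 3 Exact Minimax Analysis

We first fix the class of problems. The constants in the next two assumptions do not depend on $p$.

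**Assumption 3.1.** Let $0<\mu<L$, $0<B\le\mu/2$, and $0\le M_j\le M2^{-j}$ for $j\ge3$. On the closed unit ball, $f$ is the sum of its Taylor series at $0$, and

$$
f(0)=0,\qquad\|\nabla f(0)\|\le B,\qquad\mu I\preceq\nabla^2f(x)\preceq LI,\qquad\|\nabla^jf(0)\|\le j!\,M_j\quad(j\ge3).
$$

Let $\mathcal F_p$ be the set of such functions on $\mathbb R^{p+1}$, and let $\mathcal F=\bigcup_{p\ge1}\mathcal F_p$. Taking all $M_j=0$ gives quadratic programs, and a finitely supported sequence gives polynomial programs. The solution $x^\star$ is the minimizer over the feasible part of the unit ball. It satisfies $\|x^\star\|\le B/\mu\le1/2$ by Lemma A.4.

**Assumption 3.2.** On the unit ball, $F(\cdot\,;\xi)$ is continuously differentiable, $\mathbb EF=f$, $\mathbb E\nabla F=\nabla f$, and $\operatorname{Cov}(\nabla F(x;\xi))\preceq\sigma^2I$, where $\sigma>0$.

**Assumption 3.3.** As $p\to\infty$, we have $\log n/\log p\to\alpha>0$ and $\log T/\log p\to\gamma<2$.

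Define $\nu$ by (2), and put $\rho=p/\sqrt T$, so that $\rho\to\infty$. The minimax risk is

$$
\mathcal R_p=\inf_{\widehat\theta}\ \sup\ \mathbb E|\widehat\theta-\theta(f)|.
$$

The infimum is over methods, and the supremum is over all problems on $\mathbb R^{p+1}$ that satisfy Assumptions 3.1 and 3.2. For $k\ge1$, define

$$
\Omega_k=\tfrac12\sup\big\{|\theta(f)-\theta(f')|:\ f,f'\in\mathcal F\text{ have the same tree moments of order at most }k\big\}. \tag{9}
$$

This quantity involves neither the dimension nor the noise.

### 3.1 Guarantees for tree-moment estimates

**Lemma 3.4.** Under Assumptions 3.1–3.3, let $\mathcal T$ be a finite list of tree moments of order less than $\nu+1$. If $\iota$ is small enough, the errors of the estimates in Step 2 of Algorithm 1 tend to zero in $L^2$, uniformly over the problems.

*Proof.* See Appendix B.1.

The next lemma shows that approximate knowledge of finitely many moments is nearly as good as exact knowledge of all moments up to that order.

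**Lemma 3.5.** For every $k\ge1$ and $\varepsilon>0$, there are $\eta>0$ and a finite list $\mathcal T$ of tree moments of order at most $k$ with the following property. If the moments in $\mathcal T$ of $f,f'\in\mathcal F$ differ by at most $2\eta$, then $|\theta(f)-\theta(f')|\le2\Omega_k+\varepsilon$.

*Proof.* See Appendix B.2.

### 3.2 Limits of adaptive queries

The hard instances will be polynomials with Gaussian noise in their coefficients. A function value is then a linear measurement of the coefficient vector, which leads to the following experiment.

Let $\mathcal H$ be a Euclidean space and $\Theta\in\mathcal H$. Put

$$
Y_i=\Theta+\zeta+\sigma_0\xi_i\quad(1\le i\le n),\qquad\Lambda=\frac{n}{\sigma_0^2+n\tau^2}, \tag{10}
$$

where $\zeta\sim N(0,\tau^2I)$ and $\xi_i\sim N(0,I)$ are independent, $\sigma_0>0$ and $\tau\ge0$. A randomized test adaptively observes at most $T$ linear functionals, each of a single $Y_i$. Let $\Psi(\Theta)$ be its acceptance probability.

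**Lemma 3.6.** Let $U_1,\ldots,U_\ell$ be random vectors in $\mathcal H$ with an arbitrary joint law. Suppose that $(\mathbb E|\langle a,U_i\rangle|^{2\ell})^{1/2\ell}\le\kappa_i\|a\|$ for all $a\in\mathcal H$. Then, for every fixed $\Theta$,

$$
\big|\mathbb E\,\nabla^\ell\Psi(\Theta)[U_1,\ldots,U_\ell]\big|\le C_\ell\,\log(2T)\,\sqrt\Lambda\,\Big(\frac{T}{\sigma_0^2}\Big)^{(\ell-1)/2}\prod_{i=1}^\ell\kappa_i,
$$

where $C_\ell$ depends only on $\ell$.

*Proof.* See Appendix B.3.

One of the $\ell$ derivatives costs $\sqrt\Lambda$ rather than $\sqrt T/\sigma_0$. This gain produces the sharp exponent. The shared perturbation $\zeta$ will be too small to move the solution, yet large enough to make $\Lambda$ at most $p^{1+o(1)}$.

The next lemma is a nonlinear analogue of Lanczos tridiagonalization. For a polynomial $P$ on $\mathbb R^{r+1}$ and a tuple $\mathbf a=(a_1,\ldots,a_j)$ of indices in $\{0,\ldots,r\}$, put

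$$
P_{\mathbf a}=\nabla^jP(0)[e_{a_1},\ldots,e_{a_j}]/j!.
$$

**Lemma 3.7.** Let $P,P'$ be polynomials on $\mathbb R^{r+1}$ that vanish at $0$ and have the same tree moments of order at most $k$. After composing each with an orthogonal map that fixes $e_0$ and $e_1$, there are integer weights, with $\operatorname{wt}(0)=\operatorname{wt}(1)=0$ and $\operatorname{wt}(a)\ge1$ for $a\ge2$, such that:

(a) if $P_{\mathbf a}\ne0$ or $P'_{\mathbf a}\ne0$, then $\operatorname{wt}(a_i)\le1+\sum_{l\ne i}\operatorname{wt}(a_l)$ for every $i$;

(b) if $P_{\mathbf a}\ne P'_{\mathbf a}$, then $\sum_l\operatorname{wt}(a_l)\ge k$.

*Proof.* See Appendix B.4.

Together, these lemmas show that a random embedding hides everything beyond the low-order moments.

**Lemma 3.8.** Under Assumption 3.3, let $k>\nu$ be an integer and $\varepsilon>0$. Let $f,f'\in\mathcal F$ have the same tree moments of order at most $k$. For all large $p$ there are two random problems on $\mathbb R^{p+1}$ such that:

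(a) with probability tending to one, they satisfy Assumptions 3.1 and 3.2, and their targets are within $\varepsilon$ of $\theta(f)$ and $\theta(f')$, respectively;

(b) the total variation distance between the laws of a method's output on the two problems tends to zero, uniformly over methods.

*Proof.* See Appendix B.5.

### 3.3 The limiting risk

**Theorem 3.9.** Under Assumptions 3.1–3.3, suppose that $\nu$ is not an integer, and let $k=\lceil\nu\rceil$. For each target in (5),

$$
\lim_{p\to\infty}\mathcal R_p=\Omega_k.
$$

Moreover, for every $\varepsilon>0$:

(a) Algorithm 1, with suitable input, returns intervals of length at most $2\Omega_k+\varepsilon$ whose coverage tends to one uniformly;

(b) for any method that returns intervals of length at most $2\Omega_k-\varepsilon$, the worst-case coverage is at most $1/2+o(1)$.

If $\nu$ is an integer, all limit points of $\mathcal R_p$ lie in $[\Omega_{\nu+1},\Omega_\nu]$.

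*Proof.* See Appendix B.6.

In the same regime, optimization makes no progress in the worst case.

**Proposition 3.10.** Under Assumptions 3.1 and 3.2, if $T=o(p^2)$, then

$$
\inf_{\widehat x}\ \sup\ \mathbb E\|\widehat x-x^\star\|\to B/\mu,
$$

which is the worst-case error of $\widehat x=0$.

*Proof.* See Appendix B.7.

## 4 Explicit Risks and Evaluation Complexity

### 4.1 Quadratic programs

Put $\chi=(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$.

**Theorem 4.1.** Suppose that $M_j=0$ for all $j\ge3$ in Assumption 3.1. Then

$$
\Omega_{K+1}=
\begin{cases}
\dfrac{B(L-\mu)}{2L\mu}\,\chi^K&\text{for }\theta_x\text{ and }K\ge0,\\[2mm]
\dfrac{B(L-\mu)}{2\sqrt{L\mu}}\,\chi^K&\text{for }\theta_\lambda\text{ and }K\ge0,\\[2mm]
\dfrac{B^2(L-\mu)}{4L\mu}\,\chi^{K-1}&\text{for }\theta_f\text{ and }K\ge1.
\end{cases}
$$

Under the conditions of Theorem 3.9, these are the limiting minimax risks, with $K=\lfloor\nu\rfloor$.

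*Proof.* See Appendix C.1.

The formulas quantify the trade-off between samples and evaluations. Fix $\gamma\in(1,2)$ such that $1/(2-\gamma)$ is not an integer. Then $p$ samples are as good as any larger number. Spending $p+1$ evaluations on each sample, as a full finite-difference gradient does, gives $\alpha=\gamma-1$. This lowers $\nu$ by exactly one, so it multiplies the risk for a coordinate or a multiplier by $1/\chi$.

### 4.2 Nonlinear objectives and constraints

Let $\gamma^\star(\varepsilon)$ be the infimum of the exponents $\gamma$ for which $p^\gamma$ evaluations, with no limit on the number of samples, give worst-case risk at most $\varepsilon+o(1)$.

**Theorem 4.2.** For every class in Assumptions 3.1 and 3.2 and each target in (5), there are $C<\infty$ and $\bar\chi<1$ such that

$$
C^{-1}\chi^k\le\Omega_k\le C\bar\chi^k\qquad(k\ge1).
$$

For $0<\varepsilon<\Omega_1$,

$$
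\gamma^\star(\varepsilon)=2-\frac1{K_\varepsilon},\qquad K_\varepsilon=\min\{K:\Omega_{K+1}\le\varepsilon\}.
$$

In particular, $K_\varepsilon\asymp\log(1/\varepsilon)$ as $\varepsilon\to0$.

*Proof.* See Appendix C.2.

Finally, we return to (1) with nonlinear constraints and drop convexity. Let $\mathcal L(z)=f(x)+\lambda^Tc(x)$ for $z=(x,\lambda)$, and let $z_0=(x_0,\lambda_0)$ be a given starting point. The unit ball for queries and for Assumption 3.2 is now centered at $x_0$.

**Theorem 4.3.** For each $M\ge1$ there are constants $r_0,r_1,c_1>0$, depending only on $M$, with the following property. Suppose that Assumption 3.2 holds, that $\mathcal L$ is the sum of its Taylor series on the unit ball around $z_0$, and that

$$
\|\nabla\mathcal L(z_0)\|\le r_0,\qquad\|\nabla^2\mathcal L(z_0)^{-1}\|\le M,\qquad\|\nabla^j\mathcal L(z_0)\|\le j!\,M2^{-j}\quad(j\ge2).
$$

Then there is a unique KKT point $z^\star$ within distance $r_1$ of $z_0$. For every fixed $\varepsilon\in(0,1/2)$ and every given unit vector $w$, there is an estimator with

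$$
\mathbb E|\widehat\theta-w^Tz^\star|\le\varepsilon+o(1)\qquad(d\to\infty),
$$

uniformly over such problems. It uses at most $\lceil d^{\,2-c_1/\log(1/\varepsilon)}\rceil$ samples, with two evaluations of $F$ and two of $c$ per sample.

Conversely, if $M$ exceeds an absolute constant, there is $C_1=C_1(M)$ such that, for all small $\varepsilon$, no method achieves this guarantee with $d^{\,2-C_1/\log(1/\varepsilon)}$ evaluations of $F$. This holds already for $m=1$.

*Proof.* See Appendix C.3.

## 5 Conclusion

For strongly convex analytic programs with linear constraints, we have identified the limiting minimax risk of derivative-free inference at the noncritical subquadratic budgets of Assumption 3.3. It is governed by the tree moments up to an order set by the numbers of samples and evaluations. For quadratic programs it reduces to Chebyshev approximation.

The results are asymptotic and worst-case, and convergence may be slow near the critical exponents. We have not determined the risk at those exponents. For nonlinear constraints we have found the saving in the exponent only up to a constant factor. Our hard instances have nonconvex realizations $F(\cdot\,;\xi)$, and we do not know whether convex realizations would permit smaller risk.

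## Appendix A. Preliminary Lemmas

The first lemma is a form of the vector Carleson embedding theorem (cf. Nazarov et al., 2002). We prove it by the Rademacher–Menshov argument.

**Lemma A.1.** Let $W_0,\ldots,W_T$ be a square-integrable martingale in a Euclidean space. Let $X_1,\ldots,X_T$ be random vectors with $\sum_tX_tX_t^\top\preceq\Lambda I$ almost surely. Then

$$
\mathbb E\sum_{t=1}^T\langle W_t,X_t\rangle^2\le(2+\log_2T)^2\,\Lambda\,\mathbb E\|W_T\|^2.
$$

*Proof.* For a dyadic interval $J=(i2^j,(i+1)2^j]\subseteq(0,T]$ with $i,j\ge0$, let $W_J$ be the increment of $W$ over $J$. The binary expansion of $t$ writes $W_t-W_0$ as a sum of at most $1+\log_2T$ such increments. By Cauchy–Schwarz,

$$
\langle W_t,X_t\rangle^2\le(2+\log_2T)\Big(\langle W_0,X_t\rangle^2+\sum_J\langle W_J,X_t\rangle^2\Big).
$$

Summing over $t$ gives at most $(2+\log_2T)\Lambda(\|W_0\|^2+\sum_J\|W_J\|^2)$. By orthogonality of martingale increments, $W_0$ and each of the dyadic levels contribute at most $\mathbb E\|W_T\|^2$ in expectation. ∎

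**Lemma A.2.** In experiment (10), the observations of any procedure can be represented as

$$
y_t=\langle X_t,\Theta\rangle+\epsilon_t\qquad(1\le t\le T).
$$

Here $X_t$ is a function of the internal randomness and $y_1,\ldots,y_{t-1}$, and $\epsilon_t$ is standard normal and independent of the past. On every path,

$$
\sum_tX_tX_t^\top\preceq\Lambda I,\qquad\sum_t\|X_t\|^2\le T/\sigma_0^2. \tag{A.1}
$$

*Proof.* The stacked vector $Y=(Y_1,\ldots,Y_n)$ has covariance $\Sigma=(\sigma_0^2I+\tau^2\mathbf 1\mathbf 1^\top)\otimes I$. With the isometry $R\Theta=n^{-1/2}\mathbf 1\otimes\Theta$, we have

$$
\Sigma^{-1/2}Y\sim N(\sqrt\Lambda\,R\Theta,\ I).
$$

Discard queries that are linear combinations of earlier ones. Apply Gram–Schmidt to the others, viewed as functionals of $\Sigma^{-1/2}Y$. This gives orthonormal vectors $o_t$, each determined by the past.

Set $y_t=\langle o_t,\Sigma^{-1/2}Y\rangle$ and $X_t=\sqrt\Lambda R^\top o_t$. Given the past, the noise on the orthogonal complement of $o_1,\ldots,o_{t-1}$ is still standard normal. This proves the representation and the first bound. If fewer than $T$ queries remain, pad with $X_t=0$ and fresh noise.

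Now fix a path, and let the rows of $A$ be the retained functionals of $Y$. Since $\Sigma\succeq\sigma_0^2I$,

$$
\sum_tX_tX_t^\top=nR^\top A^\top(A\Sigma A^\top)^{-1}AR\preceq\sigma_0^{-2}\,nR^\top A^\top(AA^\top)^{-1}AR=\sigma_0^{-2}\sum_{i=1}^n\Pi_i.
$$

Here $\Pi_i$ is the projection onto the span of the functionals applied to $Y_i$. The ranks of the $\Pi_i$ sum to at most $T$, which gives the second bound. ∎

**Lemma A.3.** Let $\mathcal D\subset\mathbb C$ be a bounded convex open set containing $[0,1]$. There are $C<\infty$, $\bar\chi<1$ and numbers $\beta_{kl}$, depending only on $\mathcal D$, such that for all bounded holomorphic $\psi$ on $\mathcal D$ and all $k$,

$$
\Big|\psi(1)-\sum_{l=0}^k\beta_{kl}\psi^{(l)}(0)\Big|\le C\bar\chi^k\sup_{\mathcal D}|\psi|.
$$

*Proof.* Let $\varphi$ map the unit disc conformally onto $\mathcal D$ with $\varphi(0)=0$, and put $\bar\chi=|\varphi^{-1}(1)|$. Truncate the Taylor series of $\psi\circ\varphi$ at degree $k$ and evaluate it at $\varphi^{-1}(1)$. The retained coefficients are linear in $\psi(0),\ldots,\psi^{(k)}(0)$. All coefficients are bounded by $\sup|\psi|$, so the tail is geometric. ∎

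In the last lemma, *universal* means independent of $f$ and of the dimension. We write $f_{\le s}$ for the Taylor polynomial of degree $s$, and put $\bar\mu=(\mu+L)/2$ and $\Pi=I-e_0e_0^T$.

**Lemma A.4.**

(a) For $f\in\mathcal F$, we have $\|x^\star\|\le B/\mu$. The targets are uniformly bounded, as are the derivatives of each fixed order on the unit ball. For $f,f'\in\mathcal F_p$,

$$
|\theta(f)-\theta(f')|\le C\sup_{\|x\|\le1}\|\nabla f(x)-\nabla f'(x)\|.
$$

(b) Fix $s\ge2$ and real numbers $\beta,\beta'$. Each tree moment of order at most $k$ of $\beta f_{\le s}+\beta'\|x\|^2$ is a universal affine function of the moments of $f$ that have order at most $k$ and involve only derivatives of degree at most $s$.

(c) For $\delta\in(0,1)$ there is $s=s(\delta)$ such that, for every $f\in\mathcal F$, the polynomial

$$
f^\delta=(1-\delta)f_{\le s}+\delta\bar\mu\|x\|^2/2
$$

lies in $\mathcal F$ and satisfies $|\theta(f^\delta)-\theta(f)|\le C\delta$. It satisfies the gradient bound, the Hessian bounds, and each bound with $M_j>0$ strictly.

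(d) If some vectors in the recursion of Definition 2.1 are replaced by their images under $\Pi$, the resulting scalar is a universal polynomial in tree moments of no larger order.

*Proof.* (a) Optimality and strong convexity give

$$
\mu\|x^\star\|^2\le\langle\nabla f(x^\star)-\nabla f(0),x^\star\rangle\le B\|x^\star\|.
$$

The derivative bounds follow by differentiating the Taylor series. Strong convexity bounds the distance between the two minimizers by $\mu^{-1}\sup\|\nabla f-\nabla f'\|$. The Lipschitz bound then follows from (5).

(b) Expand multilinearly. The identity part of the Hessian deletes a non-root vertex. At the root it gives an inner product of tree vectors, which is a constant or a moment of lower order.

(c) Choose $s$ so that the first two derivatives of $f-f_{\le s}$ have norm at most $\delta(L-\mu)/4$ on the ball. The Hessian of $f^\delta$ then has margin at least $\delta(L-\mu)/4$ from both bounds. The other Taylor coefficients are multiplied by $1-\delta$ or removed. Now apply (a).

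(d) Use $\Pi v=v-(e_0^Tv)e_0$. By induction, each modified vector of order $l$ is a combination of tree vectors of order at most $l$. The coefficients are universal polynomials in moments of order at most $l$. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Lemma 3.4

The number of blocks is fixed, so $n'\ge n/C$ for large $p$. Each difference quotient in Section 2.1 is an average of directional derivatives of $F$. Given its direction, it therefore has second moment at most $C$.

By the divergence theorem, the conditional mean of $\widehat\nabla f(x)$ given the samples is the average of $\nabla F(\cdot\,;\xi_i)$ over the block and over the ball of radius $b$ around $x$. This average has bias $O(b)$ and covariance at most $\sigma^2I/n'$. Since $\mathbb E(a^T\Delta)^2=1/(p+1)$ for unit $a$, the random directions add variance at most $C(p+1)/(n'(q-1))$ in direction $a$. Using $q\le p+1$ and $T\le p^2$, we get

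$$
[\widehat\nabla f(x)-\nabla f(x)]\le\frac{C\rho}{\sqrt p},\qquad\|\widehat\partial_uf(x)-u^T\nabla f(x)\|_2\le\frac{C}{\sqrt{\min\{n,p\}}}.
$$

By Taylor's theorem, the stencil error has norm $O(h^{\lceil1/\iota\rceil})=O(1/p)$.

Let $s$ be the largest degree of a derivative in $\mathcal T$, and put $\bar\rho=h^{-s}\rho\ge1$. For unit arguments, the error of (7) is at most $C\bar\rho/\sqrt p$ in the norm $[\cdot]$. The error of (8) is at most $Ch^{-s}/\sqrt{\min\{n,p\}}$ in $L^2$.

We claim that the estimate of a tree vector $v$ of order $l$ satisfies

$$
[\widehat v-v]\le C\bar\rho^{\,l}/\sqrt p,\qquad\|\widehat v\|_2\le C\bar\rho^{\,l}. \tag{B.1}
$$

The second bound follows from the first, because $\|v\|\le C$ and $\|Y\|_2\le\sqrt{p+1}\,[Y]$. The claim is trivial for $l=0$.

Suppose it holds for $v_1,\ldots,v_j$, whose orders sum to $l-1$. Their estimates use disjoint blocks, so they are independent. For a multilinear form $A$,

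$$
A[\widehat v_1,\ldots,\widehat v_j]-A[v_1,\ldots,v_j]=\sum_iA[\widehat v_1,\ldots,\widehat v_{i-1},\widehat v_i-v_i,v_{i+1},\ldots,v_j].
$$

Given $\widehat v_1,\ldots,\widehat v_{i-1}$, the $i$-th term is a fixed linear functional of $\widehat v_i-v_i$. Hence

$$
\|A[\widehat v_1,\ldots,\widehat v_j]-A[v_1,\ldots,v_j]\|_2\le C\|A\|\,\bar\rho^{\,l-1}/\sqrt p. \tag{B.2}
$$

Apply this with $A=\nabla^{j+1}f(0)[a,\cdot,\ldots,\cdot]$ for unit $a$. The fresh error from (7) is at most $(C\bar\rho/\sqrt p)\prod_i\|\widehat v_i\|_2$ in the norm $[\cdot]$. This proves (B.1).

At the root of a moment of order $k$, combine (B.2) with the error of (8). The total $L^2$ error is at most

$$
\frac{Ch^{-s}\bar\rho^{\,k-1}}{\sqrt{\min\{n,p\}}}=p^{\,\iota sk+(2-\gamma)(k-1-\nu)/2+o(1)}.
$$

Since $k-1<\nu$, the exponent is negative for small $\iota$. ∎

This proof used Assumption 3.1 only through the bounds on the derivatives of $f$.

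### B.2 Proof of Lemma 3.5

Choose $\delta$ so that $|\theta(f^\delta)-\theta(f)|\le\varepsilon/4$ on $\mathcal F$. Let $\mathcal T$ consist of the finitely many moments of order at most $k$ that involve only derivatives of degree at most $s=s(\delta)$.

Suppose that no $\eta$ works. By Lemma A.4(b,c), there are polynomials $g_i,g_i'\in\mathcal F$ of degree at most $s$ such that

$$
|\theta(g_i)-\theta(g_i')|\ge2\Omega_k+\varepsilon/2,
$$

while the differences of all their moments of order at most $k$ tend to zero.

Restrict $g_i$ to the span of its constrained minimizer and its tree vectors of order at most $k$. This span contains $e_0,e_1$, and its dimension is bounded in terms of $s$ and $k$. Express the restriction in an orthonormal basis that begins with $e_0,e_1$. It belongs to $\mathcal F$ and has the same target. By induction it has the same tree vectors of order at most $k$, and hence the same moments up to that order. Do the same for $g_i'$.

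Along a subsequence, the two dimensions are constant and the coefficients converge. The limits lie in $\mathcal F$ and have equal moments of order at most $k$. By Lemma A.4(a), their targets differ by at least $2\Omega_k+\varepsilon/2$. This contradicts (9). ∎

### B.3 Proof of Lemma 3.6

By scaling and polarization, it suffices to treat $U_1=\cdots=U_\ell=U$ with $\kappa_i=1$. Take $U$ independent of the experiment, and write $\mathbb E_U$ for integration over $U$ alone. Put $\bar T=T/\sigma_0^2$.

Use Lemma A.2 at the parameter $\Theta$. Realize the $\epsilon_t$ as the unit increments of a Brownian motion $\mathsf B$, and extend $X_t=X_{\lceil t\rceil}$ to real $t$. Define

$$
S_t=\int_0^tX_r\,d\mathsf B_r,\qquad Q_t(u)=\int_0^t\langle X_r,u\rangle^2dr.
$$

The likelihood ratio of $\Theta+u$ to $\Theta$ is $\exp(\langle S_T,u\rangle-Q_T(u)/2)$. Define Hermite polynomials by $e^{zx-z^2y/2}=\sum_jz^jH_j(x,y)/j!$, and put

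$$
H_{j,t}(u)=H_j(\langle S_t,u\rangle,Q_t(u)).
$$

Since $S_T$ has Gaussian tails, we may differentiate under the expectation:

$$
\nabla^\ell\Psi(\Theta)[u,\ldots,u]=\mathbb E[\mathbf 1_{\rm accept}H_{\ell,T}(u)].
$$

Thus the quantity to be bounded is at most $\|\mathbb E_UH_{\ell,T}(U)\|_2$.

Itô's formula gives $dH_{j,t}(u)=jH_{j-1,t}(u)\langle X_t,u\rangle\,d\mathsf B_t$. Both sides are polynomials in $u$, so we may average over $U$. It follows that

$$
W_t=\mathbb E_U[U\,H_{\ell-1,t}(U)]
$$

is a square-integrable $\mathcal H$-valued martingale, and that

$$
\mathbb E_UH_{\ell,T}(U)=\ell\int_0^T\langle W_t,X_t\rangle\,d\mathsf B_t.
$$

On each interval $(i-1,i]$, the vector $X_i$ is already known, so $\langle W_t,X_i\rangle^2$ is a submartingale there. The Itô isometry and Lemma A.1 now give

$$
\|\mathbb E_UH_{\ell,T}(U)\|_2^2\le\ell^2\,\mathbb E\sum_{i=1}^T\langle W_i,X_i\rangle^2\le\ell^2(2+\log_2T)^2\Lambda\,\mathbb E\|W_T\|^2. \tag{B.3}
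$$

It remains to bound $W_T$. For unit $a$, Cauchy–Schwarz gives $\langle a,W_T\rangle^2\le\mathbb E_UH_{\ell-1,T}(U)^2$. Also $H_j(x,y)^2\le C_j(x^{2j}+y^j)$ for $y\ge0$.

By hypothesis, $\langle S_T,U\rangle$ has $L^{2\ell}(U)$ norm at most $\|S_T\|$. By Minkowski's inequality and (A.1), $Q_T(U)$ has $L^\ell(U)$ norm at most $\bar T$. Therefore

$$
\|W_T\|^2\le C_\ell\big(\|S_T\|^{2\ell-2}+\bar T^{\ell-1}\big).
$$

The Burkholder–Davis–Gundy inequality in Hilbert space and (A.1) give $\mathbb E\|S_T\|^{2\ell-2}\le C_\ell\bar T^{\ell-1}$. Substituting in (B.3) proves the lemma. ∎

### B.4 Proof of Lemma 3.7

Let $k_0=\lfloor k/2\rfloor$. The inner products of tree vectors of order at most $k_0$ are constants or moments of order at most $k$. These vectors therefore have the same Gram matrix for $P$ and for $P'$. After an orthogonal change of variables in $P'$ that fixes $e_0,e_1$, they coincide.

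For $j\le k_0$, let $E_j$ be the span of these common vectors of order at most $j$. Choose an orthonormal basis that begins with $e_0,e_1$ and is adapted to $E_0\subseteq\cdots\subseteq E_{k_0}$. Use it as the coordinate basis for both polynomials. Let $\operatorname{wt}(a)$ be the least $j$ with $e_a\in E_j$, and let $\operatorname{wt}(a)=k_0+1$ if there is none. Then $e_a\perp E_j$ whenever $\operatorname{wt}(a)>j$.

(a) By symmetry, take $i=1$. Put $t=1+\sum_{l\ge2}\operatorname{wt}(a_l)$. If $t>k_0$, there is nothing to prove. Otherwise, multilinearity shows that $\nabla^jP(0)[\cdot,e_{a_2},\ldots,e_{a_j}]\in E_t$. Hence $P_{\mathbf a}=0$ if $\operatorname{wt}(a_1)>t$. The same holds for $P'$.

(b) Suppose that the total weight is at most $k-1$. If one index has weight $k_0+1$, the others have total weight at most $k-2-k_0\le k_0-1$. Then $P_{\mathbf a}=P'_{\mathbf a}=0$ by (a).

Otherwise, each $e_{a_l}$ is a combination of common tree vectors of order at most $\operatorname{wt}(a_l)$. Then $P_{\mathbf a}$ and $P'_{\mathbf a}$ are the same linear combination of moments of order at most $k$, so they are equal. ∎

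### B.5 Proof of Lemma 3.8

**Step 1: construction.** Choose $\delta$ so that passing to $f^\delta$ and $f'^\delta$ changes the targets by at most $\varepsilon/2$. Put $s=s(\delta)$ and

$$
P=f^\delta-\bar\mu\|x\|^2/2,\qquad P'=f'^\delta-\bar\mu\|x\|^2/2.
$$

By adding unused variables, regard both as polynomials on the same space $\mathbb R^{r+1}$. By Lemma A.4(b), their moments agree up to order $k$. We put them in the normal form of Lemma 3.7. Constants below may depend on $P$, $P'$ and $k$.

Let $\mathcal H=\bigoplus_j(\mathbb R^{p+1})^{\otimes j}$, where $j$ runs over $1$, $2$, and the degrees $3\le j\le s$ with $M_j>0$. Put $\phi(x)=(x^{\otimes j})_j\in\mathcal H$.

Let $N=p-1$, $V_0=e_0$ and $V_1=e_1$. Let $V_2,\ldots,V_r$ be independent $N(0,I/N)$ vectors in $\operatorname{span}(e_2,\ldots,e_p)$. Write $V$ for the matrix with columns $V_0,\ldots,V_r$, and $V_{\mathbf a}=V_{a_1}\otimes\cdots\otimes V_{a_j}$. For $t\in[0,1]$, define

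$$
\Gamma=\sum_{\mathbf a}(P'_{\mathbf a}-P_{\mathbf a})V_{\mathbf a},\qquad\Theta_t=\sum_{\mathbf a}P_{\mathbf a}V_{\mathbf a}+t(\Gamma-\mathbb E\Gamma).
$$

Take $\tau=1/(\sqrt p\log p)$ and $\sigma_0=\sigma s^{-3/2}$. For $t\in\{0,1\}$, the random problem is

$$
F_t(x;\xi)=\frac{\bar\mu}2\|x\|^2+\langle\Theta_t+\zeta+\sigma_0\xi,\ \phi(x)\rangle.
$$

The pair $(V,\zeta)$, with $\zeta\sim N(0,\tau^2I)$ independent of $V$, is drawn once and defines the problem. The samples are $\xi\sim N(0,I)$.

**Step 2: proof of (a).** For unit $u$ and $\|x\|\le1$, we have $\|\partial_u\phi(x)\|^2\le\sum_{j\le s}j^2\le s^3$. Thus Assumption 3.2 holds. We next use three facts.

- Since $V^TV\to I$ in probability, $V$ is within $o_P(1)$ of an isometry $\widetilde V$ that fixes $e_0,e_1$.
- A standard Gaussian tensor of fixed order on $\mathbb R^{p+1}$ has operator norm $O_P(\sqrt p)$, by a union bound over nets of the spheres. So each component of $\zeta$ has operator norm $o_P(1)$.
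- By Lemma 3.7(b), every tuple occurring in $\Gamma$ has an index at least $2$. Wick's formula then shows that each component of $\mathbb E\Gamma$ has operator norm $O(1/N)$.

Hence the Taylor coefficients of the first objective are within $o_P(1)$, in operator norm, of those of

$$
P(\widetilde V^Tx)+\bar\mu\|x\|^2/2.
$$

This function is a rotated copy of $f^\delta$, extended by a quadratic in the remaining directions. It has the same target as $f^\delta$ and satisfies the strict inequalities of Lemma A.4(c). The degrees with $M_j=0$ are not perturbed. The same argument applies to $P'$, and Lemma A.4(a) gives (a).

**Step 3: a diagram expansion.** Given $V$, a method run on $F_t$ is a procedure in experiment (10) with parameter $\Theta_t$. Let $\Psi$ be the acceptance probability of any test based on its output. As a Gaussian average of a bounded function, $\Psi$ has bounded derivatives of every order. We have

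$$
\mathbb E\Psi(\Theta_1)-\mathbb E\Psi(\Theta_0)=\int_0^1\mathbb E\,\nabla\Psi(\Theta_t)[\Gamma-\mathbb E\Gamma]\,dt. \tag{B.4}
$$

Fix $t$. A *diagram* has $\ell$ vertices, each labelled by a tuple $\mathbf a$. The positions of a tuple that hold indices at least $2$ are its *legs*. Some disjoint pairs of legs with equal indices are joined by edges, and the other legs are *open*.

Give each edge $e$ an independent standard Gaussian vector $Z_e$ in $\operatorname{span}(e_2,\ldots,e_p)$. For the $i$-th vertex, obtain $U_i$ from $V_{\mathbf a}$ by replacing the factor at each joined leg with the vector $Z_e$ of its edge. The *value* of the diagram is

$$
N^{-\#\text{edges}}\ \mathbb E\,\nabla^\ell\Psi(\Theta_t)[U_1,\ldots,U_\ell].
$$

Thus $\mathbb E\nabla\Psi(\Theta_t)[\Gamma]$ is a linear combination of values of one-vertex diagrams without edges.

Choose an open leg, with index $a$. The integrand is linear in the vector at that leg, so it has the form $\langle V_a,\Xi(V)\rangle$, where $\Xi$ also depends on the existing edge vectors. Gaussian integration by parts gives

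$$
\mathbb E\langle V_a,\Xi(V)\rangle=N^{-1}\,\mathbb E\langle Z,\ \partial_{V_a}\Xi(V)[Z]\rangle,
$$

with a fresh Gaussian vector $Z$. By the product rule, the derivative produces terms of two kinds.

- *Join.* It falls on another open leg with index $a$. This adds an edge between the two legs.
- *Attach.* It falls on $\Theta_t$. This adds a vertex $\mathbf a'$, with coefficient $(1-t)P_{\mathbf a'}+tP'_{\mathbf a'}$, and an edge from the chosen leg to a leg of $\mathbf a'$ with index $a$.

Repeat until each diagram either has $k+1$ vertices or has no open leg. The number of resulting diagrams and their coefficients are bounded independently of $p$ and $t$.

**Step 4: size of a diagram.** A diagram with $\ell$ vertices that was obtained using $J$ joins has $\ell-1+J$ edges. At most $J$ of them are loops, that is, edges within one vertex.

Condition on $V$. Up to a permutation of factors, the second-moment operator of $U_i$ is a tensor product of the following operators:

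- $V_aV_a^T$, for each position not on an edge;
- a projection, for each edge to another vertex;
- $\mathbb E(Z\otimes Z)(Z\otimes Z)^T$, which has norm $N+2$, for each loop.

For Gaussian polynomials of degree at most $s$, the $L^{2\ell}$ norm is at most $(2\ell-1)^{s/2}$ times the $L^2$ norm (hypercontractivity; Janson, 1997, Chapter 5). So Lemma 3.6 applies at the point $\Theta_t$, which is fixed given $V$, with

$$
\prod_i\kappa_i\le C(1+\|V\|)^{s\ell}N^{J/2}.
$$

The moments of $\|V\|$ are bounded uniformly in $p$. Averaging over $V$ gives

$$
|\text{value}|\le C\sqrt\Lambda\,(\log p)\,\rho^{-(\ell-1)}\,p^{-J/2}. \tag{B.5}
$$

**Step 5: the surviving diagrams.** Consider the quantity

$$
(\ell-1)+\text{the total weight of the open legs}.
$$

Initially it is at least $k$, by Lemma 3.7(b). An attachment does not decrease it, by Lemma 3.7(a). So a diagram with no open legs and no joins has at least $k+1$ vertices. The terminal diagrams therefore fall into three groups.

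1. Those with $\ell=k+1$. By (B.5), each has value $O(\sqrt\Lambda\,\rho^{-k}\log p)$.
2. Those with $2\le\ell\le k$. They have $J\ge1$, so each has value $O(\sqrt{\Lambda/p}\,\rho^{-1}\log p)$.
3. Those with $\ell=1$. These list every complete pairing of equal indices at the initial vertex exactly once. By Wick's formula, they sum to $\mathbb E\nabla\Psi(\Theta_t)[\mathbb E\Gamma]$, which cancels in (B.4).

The test was arbitrary, so the total variation distance is at most

$$
C\log p\,\Big(\sqrt\Lambda\,\rho^{-k}+\sqrt{\Lambda/p}\;\rho^{-1}\Big).
$$

Finally, $\Lambda\le\min\{n/\sigma_0^2,\ p\log^2p\}$. The two terms are therefore at most $p^{(2-\gamma)(\nu-k)/2+o(1)}$ and $p^{-(2-\gamma)/2+o(1)}$. Both tend to zero, which proves (b). ∎

### B.6 Proof of Theorem 3.9

For the upper bound, let $k=\lceil\nu\rceil$, so that $k<\nu+1$. Take $\mathcal T$ and $\eta$ from Lemma 3.5, and $\iota$ from Lemma 3.4. The interval of Algorithm 1 always has length at most $2\Omega_k+\varepsilon$. It contains $\theta(f)$ whenever $f\in\mathcal S$, and this has probability tending to one uniformly. This proves (a). The targets and the midpoint are bounded, so $\limsup\mathcal R_p\le\Omega_{\lceil\nu\rceil}$.

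For the lower bound, let $k=\lfloor\nu\rfloor+1$. Take any pair $f,f'$ admitted in (9), and put $D=|\theta(f)-\theta(f')|$. Apply Lemma 3.8 with tolerance $\varepsilon'$.

Clipping an estimator to a bounded interval containing all targets does not increase its risk. The events on which the random problems are inadmissible then contribute $o(1)$. Since $|\widehat\theta-\theta(f)|+|\widehat\theta-\theta(f')|\ge D$, and the two laws of $\widehat\theta$ are at total variation distance $o(1)$, we obtain

$$
\liminf\mathcal R_p\ge D/2-\varepsilon'.
$$

Similarly, an interval shorter than $D-2\varepsilon'$ cannot meet the $\varepsilon'$-neighborhoods of both targets. Its two coverage probabilities therefore sum to at most $1+o(1)$.

Let $D\uparrow2\Omega_k$ and $\varepsilon'\downarrow0$. This gives (b) and $\liminf\mathcal R_p\ge\Omega_{\lfloor\nu\rfloor+1}$. The two bounds coincide when $\nu$ is not an integer. ∎

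### B.7 Proof of Proposition 3.10

The upper bound is Lemma A.4(a). For the lower bound, fix $0<\beta<B$. Draw $\Theta\sim N(0,\beta^2I/p)$ and $\xi\sim N(0,I)$ in the feasible subspace, and let

$$
F(x;\xi)=\mu\|x\|^2/2-(\Theta+\sigma\xi)^Tx.
$$

Then $\|\Theta\|\le B$ with probability tending to one, and on this event $x^\star=\Theta/\mu$.

By Lemma A.2 with $\tau=0$, the posterior of $\Theta$ is Gaussian with covariance $(p\beta^{-2}I+\sum_tX_tX_t^\top)^{-1}$. The second moment of its mean $\bar\Theta$ is the expected drop in the trace of the covariance. Hence

$$
\mathbb E\|\bar\Theta\|^2\le\beta^4T/(\sigma^2p^2)\to0.
$$

We may assume that $\|\widehat x\|\le1$. Then

$$
\mathbb E\big[\|\Theta\|\,\|\widehat x-\Theta/\mu\|\big]\ge\mathbb E\big[\|\Theta\|^2/\mu-\widehat x^T\bar\Theta\big]=\beta^2/\mu-o(1).
$$

The event $\|\Theta\|>B$ contributes $o(1)$ to the left side. So the minimax risk is at least $\beta^2/(B\mu)-o(1)$. Let $\beta\uparrow B$. ∎

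## Appendix C. Proofs of Section 4

### C.1 Proof of Theorem 4.1

**Step 1: two approximation problems.** The following computation is classical. Parametrize $t\in[\mu,L]$ by $t=\bar\mu-\frac{L-\mu}2\cos\varphi$, $0\le\varphi\le\pi$. Put

$$
\omega(t)=\sqrt{(t-\mu)(L-t)}=\tfrac{L-\mu}2\sin\varphi.
$$

Since $t=\frac14(\sqrt L+\sqrt\mu)^2|1-\chi e^{i\varphi}|^2$, the Poisson kernel and its conjugate give

$$
\frac1t=\frac1{\sqrt{L\mu}}\Big(1+2\sum_{j\ge1}\chi^j\cos j\varphi\Big),\qquad\frac{\omega(t)}t=2\sum_{j\ge1}\chi^j\sin j\varphi.
$$

For $z=e^{i\varphi}$, consider

$$
\mathsf b(z)=z^K\frac{z-\chi}{1-\chi z}=-\chi z^K+(1-\chi^2)\sum_{j>K}\chi^{j-K-1}z^j.
$$

Compare coefficients, using $2\chi/(1-\chi^2)=(L-\mu)/(2\sqrt{L\mu})$. We find polynomials $Q_K$ and $Q_K'$ of degrees at most $K$ and $K-1$, with $Q_0'=0$, such that

$$
\frac1t-Q_K(t)=E_K\operatorname{Re}\mathsf b(z),\qquad E_K=\frac{L-\mu}{2L\mu}\chi^K,
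$$

$$
\omega(t)\Big(\frac1t-Q_K'(t)\Big)=E_K'\operatorname{Im}\mathsf b(z),\qquad E_K'=\frac{L-\mu}{2\sqrt{L\mu}}\chi^K.
$$

Here the prime is a label and not a derivative.

We have $|\mathsf b|=1$, and the argument of $\mathsf b$ increases from $0$ to $(K+1)\pi$. So the first error takes the values $\pm E_K$ alternately at $K+2$ points $t_i$. The second takes the values $\pm E_K'$ alternately at $K+1$ interior points $t_i'$.

Divided-difference weights alternate in sign. Normalizing them, after division by $\omega(t_i')$ in the second case, gives weights with $\sum|\pi_i|=\sum|\pi_i'|=1$ and

$$
\sum_i\pi_it_i^j=0\quad(0\le j\le K),\qquad\sum_i\pi_i/t_i=E_K, \tag{C.1}
$$

$$
\sum_i\pi_i'\,\omega(t_i')(t_i')^j=0\quad(0\le j<K),\qquad\sum_i\pi_i'\,\omega(t_i')/t_i'=E_K'. \tag{C.2}
$$

**Step 2: upper bounds.** Write $f(x)=\frac12x^THx-g^Tx$ and split off the constrained coordinate:

$$
H=\begin{pmatrix}h_0&a^T\\a&A\end{pmatrix},\qquad g=\begin{pmatrix}g_0\\\bar g\end{pmatrix}.
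$$

Then

$$
\theta_x=e_1^TA^{-1}\bar g,\qquad\theta_\lambda=g_0-a^TA^{-1}\bar g,\qquad\theta_f=-\tfrac12\bar g^TA^{-1}\bar g.
$$

The lower-right block of $(H-\mu I)(LI-H)\succeq0$ shows that $aa^T\preceq\omega(A)^2$. Hence the three targets are within $BE_K$, $BE_K'$ and $B^2E_{K-1}/2$, respectively, of

$$
e_1^TQ_K(A)\bar g,\qquad g_0-a^TQ_K'(A)\bar g,\qquad-\tfrac12\bar g^TQ_{K-1}(A)\bar g.
$$

By Lemma A.4(d), these are universal polynomials in moments of order at most $K+1$. This proves the upper bounds on $\Omega_{K+1}$.

**Step 3: matching pairs.** We take $g_0=0$ throughout and check the moments listed in (6).

*Coordinate.* Let $a=0$ and $h_0=\mu$. Let $A=\sum t_iu_iu_i^T$, where the $u_i$ form an orthonormal basis of the feasible space with $e_1=\sum\sqrt{|\pi_i|}\,u_i$. Take

$$
\bar g=\pm B\sum_i\operatorname{sgn}(\pi_i)\sqrt{|\pi_i|}\,u_i.
$$

The moments of order at most $K+1$ that are odd in $g$ vanish by (C.1). The others do not depend on the sign. The targets are $\pm BE_K$.

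*Multiplier.* Let $e_0,e_1$ and the $u_i$ form an orthonormal basis. Put

$$
A=\mu e_1e_1^T+\sum_it_i'u_iu_i^T,\qquad a=\sum_i\omega(t_i')\sqrt{|\pi_i'|}\,u_i,\qquad h_0=\mu+\sum_i(L-t_i')|\pi_i'|.
$$

On $e_1^\perp$, the matrices $H-\mu I$ and $LI-H$ are the sums over $i$ of the outer squares of

$$
\sqrt{(L-t_i')|\pi_i'|}\,e_0+\sqrt{t_i'-\mu}\,u_i\qquad\text{and}\qquad\sqrt{(t_i'-\mu)|\pi_i'|}\,e_0-\sqrt{L-t_i'}\,u_i,
$$

respectively. So $\mu I\preceq H\preceq LI$.

Take $\bar g=\pm B\sum_i\operatorname{sgn}(\pi_i')\sqrt{|\pi_i'|}\,u_i$. Since $H^je_0\in\operatorname{span}(e_0,a,\ldots,A^{j-1}a)$, (C.2) gives $e_0^TH^jg=0$ for $j\le K$. Also $e_1^TH^jg=0$. The moments therefore agree up to order $K+1$, and the targets are $\mp BE_K'$.

*Optimal value.* Use (C.1) with $K-1$ in place of $K$. Then the positive and negative parts of $(2\pi_i)$ are probability vectors $\pi^+$ and $\pi^-$. Take $a=0$, $h_0=\mu$, and $A=\mu e_1e_1^T+\sum t_iu_iu_i^T$, with $u_i\perp e_0,e_1$. Let

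$$
\bar g_\pm=B\sum_i\sqrt{\pi_i^\pm}\,u_i.
$$

The numbers $\bar g_\pm^TA^j\bar g_\pm$ agree for $j\le K-1$, and the moments odd in $g$ vanish. The targets differ by $B^2E_{K-1}$. ∎

### C.2 Proof of Theorem 4.2

Every class contains the quadratic class with the same $\mu,L,B$. Theorem 4.1 and the monotonicity of $\Omega_k$ therefore give the lower bound.

For the upper bound, let $x(t)$ minimize $(1-t)\|x\|^2/2+tf(x)$ over the feasible unit ball, for $t\in[0,1]$. As in Lemma A.4(a), $\|x(t)\|\le tB/(1-t+t\mu)\le1/2$. Hence

$$
(1-t)x(t)+t\,\Pi\nabla f(x(t))=0. \tag{C.3}
$$

Complexification increases the norm of a $j$-linear form by a factor of at most $2^{j/2}$. So $f$ extends holomorphically to the complex unit ball, with uniform bounds on the derivatives of each fixed order.

Fix $t_0\in[0,1]$. The Jacobian $A_0$ of (C.3) on the feasible subspace satisfies $A_0\succeq\min\{1,\mu\}I$. For complex $t$ near $t_0$, the map

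$$
x\mapsto x-A_0^{-1}\{(1-t)x+t\Pi\nabla f(x)\}
$$

is therefore a contraction of a small complex feasible ball around $x(t_0)$. Both radii depend only on the class. The fixed point is holomorphic in $t$, and it equals $x(t)$ for $t\in[0,1]$ by strong convexity. The local extensions agree on overlaps by the identity theorem. Thus $x(t)$ extends to a fixed bounded convex neighborhood $\mathcal D$ of $[0,1]$, with $\|x(t)\|\le3/4$.

According to the target, let $\psi(t)$ be

$$
e_1^Tx(t),\qquad-t\,e_0^T\nabla f(x(t)),\qquad\text{or}\qquad tf(x(t)).
$$

It is holomorphic and uniformly bounded on $\mathcal D$, and $\psi(1)=\theta(f)$.

Rewrite (C.3) as $x(t)=t\{x(t)-\Pi\nabla f(x(t))\}$. By induction, the coefficient of $t^l$ in $x(t)$ is a universal combination of projected tree vectors of order at most $l$. By Lemma A.4(d), the moments of order at most $k$ determine $\psi(0),\ldots,\psi^{(k)}(0)$. Lemma A.3 now gives $\Omega_k\le C\bar\chi^k$.

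Finally, let $\varepsilon<\Omega_1$, so that $K_\varepsilon\ge1$. If $2-1/K_\varepsilon<\gamma<2$, two evaluations per sample give $\nu>K_\varepsilon$. Theorem 3.9 then bounds the limiting risk by $\Omega_{K_\varepsilon+1}\le\varepsilon$.

A method with $p^\gamma$ evaluations touches at most $p^\gamma$ samples, so it is covered by the case $\alpha=\gamma$, $q=2$. If $0<\gamma<2-1/K_\varepsilon$, then $\nu<K_\varepsilon$, and the limiting risk is at least $\Omega_{K_\varepsilon}>\varepsilon$. ∎

### C.3 Proof of Theorem 4.3

Translate so that $z_0=0$, and put $W=\nabla^2\mathcal L(0)$. As in Appendix C.2, $\mathcal L$ extends to the complex unit ball with uniform derivative bounds. Since $W$ may be indefinite, we regularize with an imaginary shift:

$$
A(t)=(1-t)\,\mathrm i\,I+tW.
$$

The matrix $W$ is real and symmetric. For $t\in[0,1]$, the smallest singular value of $A(t)$ is therefore at least $\max\{1-t,t/M\}\ge1/(M+1)$. Hence $\|A(t)^{-1}\|\le2(M+1)$ on a bounded convex neighborhood $\mathcal D$ of $[0,1]$ that depends only on $M$.

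Choose $r_1$ small, and then $r_0$ small. For all $t\in\mathcal D$, the map

$$
z\mapsto-tA(t)^{-1}\{\nabla\mathcal L(z)-Wz\}
$$

is then a contraction of the complex ball of radius $r_1$ into itself. Its fixed point $z(t)$ is holomorphic in $t$. At $t=1$, the map preserves real vectors and its fixed points are the zeros of $\nabla\mathcal L$. So $z(1)=z^\star$ is the unique KKT point in that ball.

The fixed-point equation is equivalent to

$$
z(t)=t\{z(t)+\mathrm i\nabla\mathcal L(z(t))\}.
$$

Take $e_1=w$. The coefficient of $t^l$ in $w^Tz(t)$ is then a universal complex linear combination of finitely many tree moments of $\mathcal L$ of order at most $l$. By Lemma A.3, $w^Tz^\star$ is within $\varepsilon$ of a fixed finite combination of moments of order at most $k$, where $1\le k\le C\log(1/\varepsilon)$.

The sample Lagrangian $F(x;\xi)+\lambda^Tc(x)$ satisfies Assumption 3.2 in dimension $d+m\le2d$. Each of its values costs one evaluation of $F$ and one of $c$. Take $q=2$ and $n=\lceil d^{2-1/k}\rceil$, which gives $\nu=k$. The proof of Lemma 3.4 applies to $\mathcal L$ and estimates all of these moments consistently. The real part of the estimated combination is the required estimator.

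For the converse, take the quadratic class with $m=1$, $\mu=1$, $L=2$ and $B=\min\{r_0,1/2\}$. Its KKT matrices and their inverses are bounded by an absolute constant, so it satisfies the hypotheses when $M$ is large enough. By Theorems 3.9 and 4.1, with $d^\gamma$ evaluations and $\gamma<2$, the limiting risk for $\theta_x$ is at least

$$
\tfrac B4\,\chi^{1/(2-\gamma)}.
$$

Take $\gamma=2-C_1/\log(1/\varepsilon)$ with $C_1=2\log(1/\chi)$. This bound becomes $B\sqrt\varepsilon/4$, which exceeds $\varepsilon$ for all small $\varepsilon$. ∎
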